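# Necessary and Sufficient Certificates for the LTL Formula p Until q in Well-Posed Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient infinitesimal conditions for the strong until formula $p\,\mathcal U_s q$. They apply to hybrid inclusions satisfying the hybrid basic conditions, when $p$ and $q$ hold on closed sets $P$ and $Q$, and $P$ lies in the union of the flow and jump sets. No robustness, compactness, or uniqueness is assumed, and neither Zeno solutions nor finite escape are excluded in advance. The formula holds if and only if a tangent-cone condition holds and, for every positive nonincreasing margin function, there is a barrier function that decreases outside a margin determined by its own level. These functions can be taken polynomial, and can be assembled into one smooth function with one additional scalar argument. When solutions are unique, a sequence of polynomials with constant margins suffices, and its limit can be made the exact weighted time spent before reaching $Q$. We also show that a simpler kind of criterion cannot be exact. Borel conditions on countably many functions do not characterize the formula, even for $\dot x=-x$ in the plane, and verification is $\Pi^1_1$-hard for rational polyhedral data.

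## I. Introduction

### A. Background and Motivation

In linear temporal logic (LTL), the formula $p\,\mathcal U_s q$ asks that a solution reach the set $Q$ where $q$ is true, and remain until then in the set $P$ where $p$ is true. Han, Maghenem, and Sanfelice [1] studied this formula for hybrid inclusions with closed sets $P$ and $Q$. Their main certificates [1, Theorems 6.5 and 6.11] combine the weak until property, two Lyapunov-like functions, and hypotheses that exclude finite escape and blocking. These conditions are sufficient but not necessary; see Example 5.7. Related conditions and proof rules for differential equations appear in [2], [3].

The converse results known to us assume some robustness or uniformity. Subbaraman and Teel [4] characterize recurrence of an *open* bounded set for a hybrid inclusion by a smooth Lyapunov function. Meng and Liu [5] construct Lyapunov-barrier functions for a reach-avoid-stay property that persists under perturbations, with Lipschitz data and a compact target. Xue [6] characterizes reach-avoid feasibility for controlled discrete-time systems with an open target and a compact initial set. The complete certificates of [7] concern probabilistic satisfaction for diffusions. For a point target, the converse theorem of Bhat and Bernstein [8] assumes continuity of the settling time, which they show can fail.

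The difficulty with a closed target is that one solution may touch $Q$ while nearby solutions miss it and arrive arbitrarily late. No continuous function then bounds the arrival time. Enlarging $Q$ by a small constant margin removes this difficulty, but it also removes the distinction between reaching $Q$ and converging to it. We show that a margin that shrinks with the level of the certificate retains this distinction exactly.

### B. Contributions

The equivalences below assume the hybrid basic conditions, closed sets $P$ and $Q$, and $P\subset C\cup D$, where $C$ and $D$ are the flow and jump sets.

- Theorem 5.1, the main result, characterizes $p\,\mathcal U_s q$ by a tangent-cone condition and a family of time-invariant polynomial barrier functions. It contains no hypothesis about solutions. Its sufficiency part also holds under the weaker standing assumptions of [1], with a nonblocking hypothesis in place of the tangent-cone condition.
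- Theorem 5.4 characterizes the formula with any finite lower semicontinuous deadline by one sequence of polynomials. When solutions are unique, Theorem 5.5 removes the need for a deadline.
- Theorems 6.1 and 6.2 show that an exact criterion cannot consist only of Borel conditions on countably many functions, and cannot be an effective proof system.

Several ingredients are borrowed. Inflating a system and then smoothing a value function is the method of [9], [10]; see also [11]. Level-dependent decrease conditions come from input-to-state stability [12]. The margin plays the role of a prophecy variable [13]. Theorem 6.2 adapts the classical hardness of termination under countable nondeterminism [14]–[16].

Section II contains preliminaries. Section III reduces the formula to three properties of solutions. Section IV introduces and constructs the certificates. Section V gives the characterizations, and Section VI gives the lower bounds.

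**Notation.** The closed unit ball is $\mathbb B$. The distance from $x$ to a set $K$ is $|x|_K$, with $|x|_\emptyset=\infty$. The contingent cone to $K$ at $x$ is $T_K(x)$. A set-valued map is locally bounded if bounded sets have bounded images. A polynomial is called rational if its coefficients are rational.

## II. Preliminaries

### A. Hybrid Systems and the Until Operator

We use the framework of [17]. A hybrid system $\mathcal H=(C,F,D,G)$ on $\mathbb R^n$ is
$$\dot x\in F(x),\quad x\in C,\qquad\qquad x^+\in G(x),\quad x\in D.$$
A solution is a hybrid arc $\phi$ with $\phi(0,0)\in\operatorname{cl}(C)\cup D$ and the following two properties.

- On each interval $I^j:=\{t:(t,j)\in\operatorname{dom}\phi\}$, it is locally absolutely continuous, satisfies $\dot\phi\in F(\phi)$ almost everywhere, and lies in $C$ at interior times.
- At each jump, $\phi(t,j)\in D$ and $\phi(t,j+1)\in G(\phi(t,j))$.

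A solution is nontrivial if its domain has more than one point, and maximal if it has no proper extension. Every solution extends to a maximal one.

Let $P$ and $Q$ be the sets where the propositions $p$ and $q$ are true. As in [1], $p\,\mathcal U_s q$ is *satisfied for* $\mathcal H$ if every maximal solution from $P\cup Q$ lies in $Q$ at some hybrid time and in $P$ at all earlier hybrid times. The weak formula $p\,\mathcal U_w q$ also allows solutions that never leave $P$.

### B. Standing Assumptions

The first assumption is that of [1], and is in force throughout.

**Assumption 2.1.** The map $F$ is outer semicontinuous and locally bounded, with nonempty convex values on $C$. The map $G$ has nonempty values on $D$. The sets $P$ and $Q$ are closed, and $P\subset C\cup D$.

The second completes the hybrid basic conditions of [17].

**Assumption 2.2.** The sets $C$ and $D$ are closed, and $G$ is outer semicontinuous and locally bounded.

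### C. Clearance and Weighted Time

The *clearance* of a point is
$$m(x):=\min\{|x|_Q,\ 1/(1+|x|)\}.$$
This function is $1$-Lipschitz and vanishes exactly on $Q$. The set $\{m\ge r\}$ is compact for each $r>0$.

Fix a continuous function $\lambda:\mathbb R^n\to[1,\infty)$ and a constant $c_0$ such that
$$|f|\le c_0\lambda(x)(1+|x|)\qquad\forall x\in C,\ \forall f\in F(x).\tag{1}$$
Such a function exists because $F$ is locally bounded. If $F$ has linear growth on $C$, one can take $\lambda\equiv1$. The *weighted time* and the *duration* of a hybrid arc are
$$\ell_\phi(t,j):=j+\sum_{i=0}^{j}\int_{I^i\cap[0,t]}\lambda(\phi(s,i))\,ds,\qquad \ell(\phi):=\sup_{\operatorname{dom}\phi}\ell_\phi .$$
Thus $\ell_\phi(t,j)\ge t+j$, with equality when $\lambda\equiv 1$. By (1), the flows of a solution satisfy
$$\tfrac{d}{dt}\log(1+|\phi|)\le c_0\lambda(\phi)\quad\text{almost everywhere}.\tag{2}$$

## III. Characterizing $p\,\mathcal U_s q$ using Pending Solutions

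**Definition 3.1 (Pending solution).** A solution, not necessarily maximal, is *pending* if it starts in $P$ and never meets $Q$. For $x\in P\setminus Q$, let
$$\mathcal T(x):=\sup\{\ell(\phi):\phi\text{ is pending and }\phi(0,0)=x\}\in[0,\infty].$$

**Lemma 3.2.** The formula $p\,\mathcal U_s q$ is satisfied for $\mathcal H$ if and only if the following hold:

- (a) every pending solution remains in $P$;
- (b) every pending solution has finite duration;
- (c) a nontrivial solution starts from every point of $P\setminus(Q\cup D)$.

If $D$ is closed, then (c) can be replaced by
$$F(x)\cap T_P(x)\neq\emptyset\qquad\forall x\in P\setminus(Q\cup D).\tag{3}$$

*Proof.* Suppose that the formula is satisfied. A pending solution is an initial part of a maximal solution, and its domain precedes the first time at which that solution meets $Q$. This gives (a) and (b). A maximal solution from $P\setminus Q$ must reach $Q$, which gives (c).

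Conversely, let $\phi$ be a maximal solution from $P\setminus Q$. If it meets the closed set $Q$, it does so for a first time, and (a) shows that it satisfies the formula.

Otherwise $\phi$ is pending, and $\ell(\phi)<\infty$ by (b). It then has a last flow interval, which is bounded. On that interval $\phi$ is bounded by (2), hence Lipschitz. By maximality, the interval contains its right endpoint. The terminal point $z$ belongs to $P\setminus Q$ by (a). If $z\in D$, then $\phi$ extends by a jump. If not, then $z\in C$, and $\phi$ extends by (c). Both cases contradict maximality.

If $D$ is closed, then $X:=P\setminus(Q\cup D)$ is a locally compact subset of $C$, and $T_X=T_P$ on $X$. We use the viability theorem [18, Theorem 3.3.2] for an upper semicontinuous map with nonempty compact convex values on a locally compact set. It states that (3) holds if and only if every point of $X$ starts a nontrivial solution of $\dot x\in F(x)$ that remains in $X$. Hence (3) implies (c). Under (a) and (c), a nontrivial solution from $X$ initially flows outside $Q\cup D$ and inside $P$, which gives (3). ∎

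## IV. Barrier Functions with Margins

### A. Definition and Decrease along Solutions

**Definition 4.1 (Margin and certificate).** A *margin* is a nonincreasing function $\mu:\mathbb R_{\ge0}\to(0,\infty)$. Given a $\mathcal C^1$ function $B:\mathbb R^n\to\mathbb R$, let
$$\mathcal A:=\{x:\ B(x)\le0,\ \ m(x)\ge\mu(-B(x))\}.$$
The function $B$ is a *$\mu$-certificate* if it is bounded below and the following hold:

- (B1) $B(x)<0$ for all $x\in P$ with $m(x)\ge\mu(0)$;
- (B2) $B(x)>0$ for all $x$ with $|x|_P\ge\mu(0)$;
- (B3) $\langle\nabla B(x),f\rangle\le-\lambda(x)$ for all $x\in\mathcal A\cap C$ and all $f\in F(x)$;
- (B4) $B(g)\le B(x)-1$ for all $x\in\mathcal A\cap D$ and all $g\in G(x)$ with $m(g)\ge\mu(1-B(x))$.

If $\mu'\le\mu$, then every $\mu'$-certificate is a $\mu$-certificate.

**Lemma 4.2.** Let $B$ satisfy (B3) and (B4). Let $\phi$ be a solution with $B(\phi(0,0))<0$ and $m(\phi(t,j))\ge\mu(\ell_\phi(t,j))$ on its domain. Then
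$$B(\phi(t,j))\le B(\phi(0,0))-\ell_\phi(t,j)\qquad\forall(t,j)\in\operatorname{dom}\phi.$$

*Proof.* Let $e:=B\circ\phi+\ell_\phi$. Wherever $e<0$, we have $-B(\phi)>\ell_\phi\ge0$, so $\phi\in\mathcal A$ by monotonicity of $\mu$. By (B3), $e$ does not increase during flows while it is negative. If a jump occurs at $(t,j)$ with $e(t,j)<0$, then
$$m(\phi(t,j+1))\ge\mu(\ell_\phi(t,j)+1)\ge\mu(1-B(\phi(t,j))).$$
By (B4), $e$ does not increase at that jump. Since $e(0,0)<0$, continuity and induction on $j$ give $e\le e(0,0)$. ∎

### B. Construction of Polynomial Certificates

For $\delta\ge0$, let $\mathcal H_\delta$ have flow set $C+\delta\mathbb B$, jump set $D+\delta\mathbb B$, and flow and jump maps
$$y\mapsto F((y+\delta\mathbb B)\cap C),\qquad y\mapsto G((y+\delta\mathbb B)\cap D).$$
The formula may fail for every $\mathcal H_\delta$ with $\delta>0$. The next proof uses only those perturbed solutions that respect a margin.

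**Proposition 4.3.** Suppose that Assumption 2.2 holds and that $p\,\mathcal U_s q$ is satisfied for $\mathcal H$. Let $\mu$ be a margin, let $\varepsilon\in(0,1]$, and let $K\subset\mathbb R_{\ge0}\times(P\setminus Q)$ be compact. Put
$$N_*:=\sup\{s+\mathcal T(x):(s,x)\in K\}\in[0,\infty],$$
with $\sup\emptyset=0$. Then there is a rational polynomial $B$ that is bounded below, satisfies (B2)–(B4), and satisfies
$$B(x)<-s\quad\forall(s,x)\in K,\qquad\qquad B\ge-N_*-\varepsilon\ \text{ on }\mathbb R^n.$$

*Proof.* If $K$ is empty, take $B\equiv1$. Otherwise, define the margin
$$\nu(\tau):=\min\Big\{\tfrac12\mu(\tau+3),\ \min_{(s,x)\in K}m(x)\Big\}.$$
Call a pair $(s,\phi)$ *$\delta$-admissible* if $\phi$ is a solution to $\mathcal H_\delta$ with compact domain, $(s,\phi(0,0))\in K$, and
$$m(\phi(t,j))\ge\nu(s+\ell_\phi(t,j))\qquad\forall(t,j)\in\operatorname{dom}\phi.$$
Let $R_\delta$ be the set of pairs $(s+\ell(\phi),y)$, where $(s,\phi)$ is $\delta$-admissible and $y$ is the terminal point of $\phi$. These sets contain $K$ and increase with $\delta$. Let $N_\delta:=\sup\{\tau:(\tau,y)\in R_\delta\}$.

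*Step 1: Admissible solutions have uniformly bounded duration.* Suppose that $N_\delta=\infty$ for every $\delta>0$. Let $\bar s$ bound the first coordinate on $K$, and choose $(1/i)$-admissible pairs $(s_i,\phi_i)$ with $\ell(\phi_i)\ge i$.

For integers $1\le k\le i$, let $\phi_i^k$ be the restriction of $\phi_i$ to $\{\ell_{\phi_i}\le k\}$. Its duration lies in $[k-1,k]$, and its range lies in the compact set $\{m\ge\nu(\bar s+k)\}$. By Lemma A.1 and a diagonal argument, there is a subsequence along which, for every $k$, the graphs of $\phi_i^k$ converge to the graph of a solution $\psi^k$ to $\mathcal H$. Each $\psi^k$ is pending and has duration at least $k-1$. Their graphs are nested, so their union is a pending solution of infinite duration. This contradicts Lemma 3.2(b).

Hence $N_{\delta_0}<\infty$ for some $\delta_0>0$. Now let $\delta_i\to0$ and $(\tau_i,y_i)\in R_{\delta_i}$. For large $i$, the corresponding arcs have duration at most $N_{\delta_0}$ and range in $\{m\ge\nu(N_{\delta_0})\}$. By Lemma A.1, a subsequence converges to a pending solution. Along a further subsequence, $\tau_i$ tends to a number not exceeding $N_*$. Moreover, $y_i$ tends to a point of $P$, by Lemma 3.2(a).

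We can therefore fix $\delta\in(0,1)$ such that
$$N:=N_\delta<\infty,\qquad N\le N_*+\varepsilon/2,\qquad |y|_P<\mu(0)/2\quad\forall(\tau,y)\in R_\delta.\tag{4}$$

*Step 2: A Lipschitz clock.* Let $\sigma:=\varepsilon/8$, and choose $a>1$ with $(a^2-1)(N+1)\le\sigma$. Choose $\rho>0$ such that $3\rho\le\min\{\delta,\nu(N),\mu(0)\}$ and
$$\lambda(x)\le a\lambda(y)\quad\text{whenever } m(y)\ge\nu(N)\text{ and }|x-y|\le3\rho.\tag{5}$$
This is possible by uniform continuity of $\lambda\ge1$ on compact sets. With $L:=(N+1)/\rho$, define
$$W(z):=\max\Big\{-1,\ \sup_{(\tau,y)\in R_\delta}\big(\tau-L|z-y|\big)\Big\}.$$
The function $W$ is $L$-Lipschitz, takes values in $[-1,N]$, and satisfies $W(x)\ge s$ for $(s,x)\in K$.

If $W(z)>-1$, the supremum is unchanged when restricted to pairs with $\tau-L|z-y|>\max\{-1,W(z)-\frac12\}$. We call these pairs *relevant for* $z$. They satisfy
$$|z-y|<\rho,\qquad\tau>W(z)-\tfrac12.\tag{6}$$
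It follows from (4) and (6) that $\{W>-1\}$ is bounded, and that
$$W(z)>-1\ \Longrightarrow\ |z|_P<\mu(0).\tag{7}$$

*Step 3: The clock increases along flows and jumps.* Let $x\in C$ and $f\in F(x)$, and suppose that
$$W(x)\ge-\tfrac12,\qquad m(x)\ge\mu(W(x)+1).\tag{8}$$
Put $\eta_0:=\min\{\rho,1/(4L)\}$. We claim that
$$W(z+hf)\ge W(z)+h\lambda(x)/a\quad\text{whenever }|z-x|\le\eta_0,\ h>0,\ h|f|\le\rho.\tag{9}$$

We have $W(z)\ge W(x)-\frac14>-1$. Let $(\tau,y)$ be relevant for $z$. By (6), $\tau>W(x)-1$, so $m(x)\ge\mu(\tau+3)\ge2\nu(\tau)$. The segment $u\mapsto y+uf$, $u\in[0,h]$, stays within $3\rho\le\delta$ of $x$. It is therefore a flow of $\mathcal H_\delta$, and along it
$$m\ge2\nu(\tau)-3\rho\ge\nu(\tau)\ge\nu(N).$$
Appending this segment to the arc that generates $(\tau,y)$ preserves admissibility. By (5), $(\tau',y+hf)\in R_\delta$ for some $\tau'\ge\tau+h\lambda(x)/a$. Hence
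$$W(z+hf)\ge\tau-L|z-y|+h\lambda(x)/a.$$
Taking the supremum over relevant pairs proves (9).

Next, let $x\in D$ and $g\in G(x)$. We claim that
$$W(x)\ge-\tfrac12\ \text{ and }\ m(g)\ge\mu(W(x)+2)\quad\Longrightarrow\quad W(g)\ge W(x)+1.\tag{10}$$
If $(\tau,y)$ is relevant for $x$, then $|x-y|<\delta$, so $\mathcal H_\delta$ can jump from $y$ to $g$. Also, $m(g)\ge\mu(\tau+3)\ge\nu(\tau+1)$. Thus $(\tau+1,g)\in R_\delta$, and $W(g)\ge\tau+1$. Taking the supremum proves (10).

*Step 4: Smoothing and polynomial approximation.* Put $\gamma:=(a^2-1)/4\le\sigma/4$, and choose $\eta\in(0,\eta_0]$ with $a^2L\eta\le\gamma$. Let $\widetilde W$ be the convolution of $W$ with a smooth probability density supported in $\eta\mathbb B$. Define
$$B_0:=-a^2\widetilde W-\sigma.$$
Then $|B_0+a^2W+\sigma|\le\gamma$. Averaging (9) over $z$ and letting $h\to0$ gives
$$\langle\nabla B_0(x),f\rangle\le-a\lambda(x)$$
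for every $x\in C$ satisfying (8) and every $f\in F(x)$.

Choose an integer $r\ge1$ such that $W=\widetilde W=-1$ outside $r\mathbb B$. There, $B_0>\frac12$. Approximate $B_0$ in the $\mathcal C^1$ norm on $3r\mathbb B$ by a rational polynomial $B_1$, and put
$$B(x):=B_1(x)+\big(|x|^2/(4r^2)\big)^k.$$
The added term is nonnegative and tends to zero in $\mathcal C^1(r\mathbb B)$ as $k\to\infty$. For large $k$, it exceeds $|B_1|$ outside $3r\mathbb B$. Hence $B_1$ and $k$ can be chosen so that $B>0$ outside $r\mathbb B$ and, on $r\mathbb B$,
$$|B+a^2W+\sigma|\le2\gamma,\qquad |\langle\nabla B(x)-\nabla B_0(x),f\rangle|\le a-1\quad(x\in C,\ f\in F(x)).\tag{11}$$

*Step 5: Verification.* By (11), $|B+W|\le3\sigma<\frac12$ on $r\mathbb B$. Thus $B$ is bounded below by $-N-3\sigma\ge-N_*-\varepsilon$. For $(s,x)\in K$, we get $B(x)\le-a^2s-\sigma+2\gamma<-s$.

If $B(x)\le0$, then
$$x\in r\mathbb B,\qquad W(x)\ge-\tfrac12,\qquad -B(x)\le W(x)+1.$$
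Together with (7), this proves (B2). It also shows that every $x\in\mathcal A$ satisfies (8). For $x\in\mathcal A\cap C$ and $f\in F(x)$, it follows that
$$\langle\nabla B(x),f\rangle\le-a\lambda(x)+a-1\le-\lambda(x),$$
which is (B3).

Finally, let $x$ and $g$ be as in (B4). Then $m(g)\ge\mu(W(x)+2)$, so (10) applies. In particular, $g\in r\mathbb B$. By (11),
$$B(g)\le B(x)-a^2+4\gamma=B(x)-1.\qquad∎$$

## V. Necessary and Sufficient Conditions for $p\,\mathcal U_s q$

### A. Certifying $p\,\mathcal U_s q$ using Level-Dependent Margins

For an irrational $\theta\in(0,1)$ with continued fraction digits $a_1,a_2,\ldots$, define the margin
$$\mu_\theta(s):=1/(a_1+\dots+a_{\lfloor s\rfloor+1}).$$

**Theorem 5.1 ($p\,\mathcal U_s q$ via margins).** Under Assumptions 2.1 and 2.2, the following statements are equivalent.

1. The formula $p\,\mathcal U_s q$ is satisfied for $\mathcal H$.
2. Condition (3) holds, and every margin $\mu$ has a $\mu$-certificate.
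3. Condition (3) holds, and every margin $\mu$ has a $\mu$-certificate that is a rational polynomial.
4. Condition (3) holds, and there are an open set $\Theta\subset(0,1)$ with countable complement in $(0,1)$ and a smooth function $\mathbf B:\mathbb R^n\times\Theta\to\mathbb R$ such that $\mathbf B(\cdot,\theta)$ is a $\mu_\theta$-certificate for every irrational $\theta\in\Theta$.

Moreover, 2) implies 1) under Assumption 2.1 alone, if (3) is replaced by item (c) of Lemma 3.2.

*Proof.* 1) ⇒ 3). Condition (3) follows from Lemma 3.2. Given $\mu$, apply Proposition 4.3 with $K=\{0\}\times\{x\in P:m(x)\ge\mu(0)\}$.

3) ⇒ 4). Let $B$ be a polynomial $\mu_\theta$-certificate, and let $N$ be a nonnegative integer with $B\ge-N$. Conditions (B1)–(B4) involve the margin only on $[0,N+1]$. Hence $B$ is a $\mu_{\theta'}$-certificate whenever $\theta'$ and $\theta$ share their first $N+2$ digits.

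Call a nonempty finite string of digits *good* if one polynomial is a $\mu_{\theta}$-certificate for all irrational $\theta$ beginning with that string. Every irrational number has a shortest good prefix. The continued fraction intervals of these prefixes are open and pairwise disjoint. Let $\Theta$ be their union, and let $\mathbf B(\cdot,\theta)$ equal the corresponding polynomial on each interval. Then $\mathbf B$ is smooth, and $(0,1)\setminus\Theta$ contains only rational numbers.

4) ⇒ 2). Given $\mu$, there are uncountably many $\theta$ whose digits satisfy $a_i\ge1/\mu(i)$ for all $i$. One of them belongs to $\Theta$. Since $\mu_\theta\le\mu$, the function $\mathbf B(\cdot,\theta)$ is a $\mu$-certificate.

2) ⇒ 1). We verify (a) and (b) of Lemma 3.2, using only Assumption 2.1.

Suppose that (a) fails. Then some pending solution $\phi$ with compact domain ends at a point $y\notin P$. Take the constant margin
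$$\mu\equiv\min\Big\{|y|_P,\ \min_{\operatorname{dom}\phi}m\circ\phi\Big\}>0,$$
and let $B$ be a $\mu$-certificate. By (B1) and Lemma 4.2, $B(y)<0$. This contradicts (B2).

Suppose that (b) fails, and let $\phi$ be pending with $\ell(\phi)=\infty$. For each $s\ge0$, the set $\{\ell_\phi\le s\}$ is compact. Therefore
$$\mu(s):=\min\{m(\phi(t,j)):\ell_\phi(t,j)\le s\}$$
is a margin. By (B1) and Lemma 4.2, any $\mu$-certificate tends to $-\infty$ along $\phi$. This contradicts its lower bound. ∎

**Remark 5.2.** The theorems of [1] take $p\,\mathcal U_w q$ as a hypothesis. If that formula is known, then (a) of Lemma 3.2 holds. For sufficiency, (B2) can then be dropped, and the other requirements, including the lower bound, need only be checked at points $x,g\in P$. The same applies to Theorems 5.4 and 5.5 below, with (V3) dropped.

**Remark 5.3.** Constant margins are not enough in Theorem 5.1. For $\dot x=-x$ on $\mathbb R$, with $P=[-1,1]$, $Q=\{0\}$, and $\lambda\equiv1$, the formula fails. Yet $(x^2-(1+r/2)^2)/(2r^2)$ is a certificate for each constant margin $r$.

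Assumption 2.2 cannot simply be omitted from the necessity part. Take $C=\emptyset$, $D=P=[0,2]$, $Q=[1,2]$, $G(0)=1$, and $G(x)=\min\{2x,2\}$ for $x>0$. The formula holds. A certificate for $\mu\equiv\frac12$ would satisfy $B(2x)\le B(x)-1$ for all small $x>0$, which contradicts continuity at $0$.

### B. Certifying $p\,\mathcal U_s q$ using Pointwise Bounded Sequences

Constant margins become sufficient when the certificates are also bounded at each initial point. Consider $\mathcal C^1$ functions $V_k:\mathbb R^n\to\mathbb R_{\ge0}$, $k\ge1$, and the following conditions.

- (V1) At every $x$ with $m(x)\ge1/k$ and $V_k(x)\le k$:
  - if $x\in C$, then $\langle\nabla V_k(x),f\rangle\le-\lambda(x)$ for all $f\in F(x)$;
  - if $x\in D$, then $V_k(g)\le V_k(x)-1$ for all $g\in G(x)$ with $m(g)\ge1/k$.
- (V2) $\limsup_k V_k(x)<\infty$ for every $x\in P\setminus Q$.
- (V3) $V_k(x)\to\infty$ for every $x\notin P\cup Q$.

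**Theorem 5.4 ($p\,\mathcal U_s q$ with a deadline).** Suppose that Assumptions 2.1 and 2.2 hold.

1. If (3) and (V1)–(V3) hold, then $p\,\mathcal U_s q$ is satisfied for $\mathcal H$, and $\mathcal T\le\liminf_kV_k$ on $P\setminus Q$.
2. If $p\,\mathcal U_s q$ is satisfied and $\mathcal T\le\bar{\mathcal T}$ for a lower semicontinuous function $\bar{\mathcal T}:P\setminus Q\to\mathbb R_{\ge0}$, then (3) holds and there are nonnegative rational polynomials satisfying (V1)–(V3) with $\limsup_kV_k\le\bar{\mathcal T}$ on $P\setminus Q$.

*Proof.* For 1), let $\phi$ be a pending solution with compact domain, starting at $x$ and ending at $y$. For all large $k$, we have $m\ge1/k$ along $\phi$ and $V_k(x)<k$. Lemma 4.2, with $B=V_k-k$ and $\mu\equiv1/k$, gives
$$0\le V_k(y)\le V_k(x)-\ell(\phi).$$
By (V2) and (V3), $y\in P$. Also, $\ell(\phi)\le\liminf_kV_k(x)<\infty$. These conclusions apply to every compact initial part of any pending solution. Lemma 3.2 completes the proof of 1).

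For 2), condition (3) follows from Lemma 3.2. By lower semicontinuity, the set
$$K_k:=\{(s,x):x\in P,\ m(x)\ge1/k,\ 0\le s\le k-\bar{\mathcal T}(x)\}$$
is compact. Apply Proposition 4.3 to $K_k$, with $\mu\equiv1/k$ and $\varepsilon=1/k$. Since $N_*\le k$, the resulting polynomial $B_k$ gives
$$V_k:=B_k+k+1/k\ge0.$$
The inequality $V_k\le k$ implies $B_k\le0$, so (V1) holds. For $x\in P\setminus Q$ and large $k$, we have $(k-\bar{\mathcal T}(x),x)\in K_k$, and hence $V_k(x)<\bar{\mathcal T}(x)+1/k$. For $x\notin P$ and large $k$, (B2) gives $V_k(x)>k$. ∎

**Theorem 5.5 ($p\,\mathcal U_s q$ under uniqueness).** Suppose that Assumptions 2.1 and 2.2 hold, and that maximal solutions from $P\setminus Q$ are unique up to their first visit to $Q$. Then $p\,\mathcal U_s q$ is satisfied for $\mathcal H$ if and only if (3) holds and some sequence satisfies (V1)–(V3). In that case, the $V_k$ can be chosen to be rational polynomials with $V_k\to\mathcal T$ pointwise on $P\setminus Q$.

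*Proof.* By Theorem 5.4, it suffices to show that $\mathcal T$ is finite and lower semicontinuous when the formula holds. Let $\phi_x$ be the solution from $x\in P\setminus Q$, stopped at its first visit to $Q$. Then $\mathcal T(x)=\ell(\phi_x)$ if it enters $Q$ by flowing, and $\mathcal T(x)=\ell(\phi_x)-1$ if it enters by a jump. In particular, $\mathcal T$ is finite.

Let $x_i\to x$ in $P\setminus Q$, with $\mathcal T(x_i)\to b<\infty$. The durations of $\phi_{x_i}$ are bounded. By (2) and local boundedness of $G$, their graphs are uniformly bounded. Pass to a subsequence in which all $\phi_{x_i}$ enter $Q$ in the same way and, by Lemma A.1, converge to a solution $\psi$ from $x$. This solution ends in $Q$. By uniqueness, every pending solution from $x$ is a proper initial part of $\psi$.

If the $\phi_{x_i}$ enter by flowing, then $\mathcal T(x)\le\ell(\psi)=b$. If they enter by a jump, then $\psi$ ends with a jump, and $\mathcal T(x)\le\ell(\psi)-1=b$. ∎

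The first example needs level-dependent margins. The second is covered by Theorem 5.5 but not by the main certificates of [1].

**Example 5.6 (Unbounded choice).** Let $C=\emptyset$, $D=P=[0,1]\cup\{2\}$, and $Q=\{0,1\}$. Let $G(2)=[0,1]$ and $G(x)=\min\{2x,1\}$ on $[0,1]$. Here $\mathcal T(2)=\infty$, so no sequence satisfies (V1)–(V3).

Given a margin $\mu$, put $r:=\min\{\mu(2),\frac12\}$. Choose a smooth function $B$ with
$$B(2)=-1,\qquad B(x)=-2-\log_2(x/r)\ \text{ on }[r,1],\qquad -2\le B\le0\ \text{ on }[0,r].$$
The interval $[0,r)$ does not meet $\mathcal A$. From the point $2$, condition (B4) concerns only successors $g\ge r$, for which $B(g)\le-2$. Each doubling within $[r,1]$ decreases $B$ by one. Condition (B1) holds, (3) is vacuous, and solutions do not leave $P$. Theorem 5.1 and Remark 5.2 certify the formula. △

**Example 5.7 (Timer with a grazed target).** Let $C=P=[0,1]\times[0,2]$ and $D=\{1\}\times[0,2]$, with
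$$F(x)=(1,0),\qquad G(x)=(0,\min\{2x_2,2\}),\qquad Q=([0,1]\times[1,2])\cup\{(1,0)\}.$$
Take $\lambda\equiv1$. Solutions with $x_2=0$ reach $(1,0)$ within one unit of time. Those with $0<x_2<1$ need $\lceil\log_2(1/x_2)\rceil$ jumps. The flow time before reaching $Q$ is thus unbounded near every point of $[0,1)\times\{0\}$.

Every maximal solution is unbounded in both $t$ and $j$. For such a system, the comparison conditions of [1, Theorem 6.5] and the Lyapunov inequalities of [1, Theorem 6.11] each bound this flow time locally uniformly on $P\setminus Q$. Hence neither theorem applies.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Define
$$V_k(x):=1-x_1+2\chi(kx_2)\log_2(2/x_2),$$
where the last term is zero for $x_2\le0$. These functions are nonnegative on $P$, bounded in $k$ at each point, and decrease at unit rate during flows. A point of $D$ with $m(x)\ge1/k$ has $1/k\le x_2<1$, and there $V_k(G(x))=V_k(x)-1$. Condition (3) holds and solutions do not leave $P$. Theorem 5.5 and Remark 5.2 certify the formula. △

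## VI. Limits of Simpler Certificates

Each characterization above contains an infinite requirement: all margins, a countable exceptional set, or boundedness at every point. We now show that a requirement of this kind is unavoidable.

### A. Criteria Given by Borel Conditions

**Theorem 6.1.** Let $\mathcal H$ be $\dot x=-x$ on $C=\mathbb R^2$, with $D=\emptyset$, and let $P=\mathbb B$. Let $\mathcal K$ be the space of nonempty compact subsets of $P$ with the Hausdorff metric. The set of $Q\in\mathcal K$ for which $p\,\mathcal U_s q$ is satisfied is not analytic. Consequently, there are no Polish space $Z$ and Borel set $\mathcal S\subset\mathcal K\times Z$ such that the formula holds exactly when $(Q,z)\in\mathcal S$ for some $z\in Z$.

*Proof.* By a theorem of Hurewicz [19, Section 27.B], the nonempty compact sets $E\subset[0,1]$ consisting only of rational numbers form a nonanalytic family. Enumerate the rationals in $[0,1]$ as $u_1,u_2,\ldots$, and define
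$$E_i:=\{u\in[0,1]:|u|_E\ge1/i\}\cup\{u_1,\ldots,u_i\},$$
$$Q(E):=\{0\}\cup\bigcup_{i\ge1}\big\{\tfrac1i(\cos2\pi u,\sin2\pi u):u\in E_i\big\}.$$
The set $Q(E)$ is compact. The relation $x\in Q(E)$ is closed in $(E,x)$, so the map $E\mapsto Q(E)$ is upper semicontinuous, hence Borel.

A nonzero solution in $P$ stays on its ray and never reaches the origin. It crosses the circle of radius $1/i$ for all large $i$. Since the sets $E_i$ increase, the formula holds exactly when $\bigcup_iE_i=[0,1]$. This happens exactly when $E\subset\mathbb Q$. Borel preimages of analytic sets are analytic, which proves the first claim. The second follows because projections of Borel sets are analytic. ∎

For instance, $z$ may list countably many $\mathcal C^1$ functions and constants. Requiring countably many continuous pointwise inequalities among these functions and their gradients on $P\setminus Q$ is a Borel condition. No fixed scheme of that type is both necessary and sufficient.

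### B. Effective Proof Systems

**Theorem 6.2.** There is a dimension $n$ in which verifying $p\,\mathcal U_s q$ is $\Pi^1_1$-hard for systems satisfying Assumptions 2.1 and 2.2, even when $C=\emptyset$ and the sets $D=P$, $Q$, and the graph of $G$ are finite unions of rational polyhedra. In particular, no sound recursively enumerable proof system is complete for this class.

*Proof.* By Kleene's normal form [20, Chapter 16], there is a primitive recursive family of trees $\Lambda_e$ on $\mathbb N$ such that $\{e:\Lambda_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete. Identify finite sequences with their primitive recursive codes. Let $h(e,w,k)$ be one plus the code of the extension of $w$ by $k$ if this extension lies in $\Lambda_e$, and zero otherwise.

Every primitive recursive function is computed by a program with bounded loops [21]. Thus $h$ is computed by a counter machine in which each loop decrements a counter that its body does not alter. Such a machine halts from every configuration.

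Let $M_e$ repeat the following instructions: choose $k\in\mathbb N$; clear the work counters and evaluate $h(e,w,k)$; halt if the result is zero, and otherwise replace $w$ by the result minus one. Some configuration of $M_e$ has an infinite run if and only if $\Lambda_e$ has an infinite branch. The number $d$ of counters does not depend on $e$.

Take $P=D=\{1,\ldots,I\}\times\mathbb R_{\ge0}^d\times[0,1]$. Its coordinates are an instruction number, the counters, and an auxiliary variable $u$. Define $G$ and $Q$ as follows.

- An increment maps $c$ to $c+1$.
- A test of $c$ takes the zero branch if $c\le\frac12$. If $c\ge\frac12$, it takes the other branch and maps $c$ to $\max\{c-1,0\}$. States at this instruction with $c=\frac12$ belong to $Q$.
- A choice first sets $k:=0$ and selects any $u\in[0,1]$. A second instruction doubles $u$, increments $k$, and repeats if $u\le\frac12$; it exits if $u\ge\frac12$. States at this second instruction with $u=0$ belong to $Q$.
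- Halting states belong to $Q$ and are fixed by $G$.

These data have the required form, and all maximal solutions have infinitely many jumps and remain in $P$. A pending solution cannot remain in the doubling instruction forever. Rounding each counter to the nearest integer, with halves rounded down, turns an infinite pending solution into an infinite run of $M_e$. Conversely, an infinite run is realized by integer counters and the choices $u=\frac34 2^{-k}$. Hence the formula holds exactly when $\Lambda_e$ has no infinite branch. ∎

**Remark 6.3.** Theorem 5.1 matches this bound. Suppose that the data are semialgebraic over $\mathbb Q$ and that $\lambda$ is a rational polynomial. Condition (3) is then decidable by Tarski's theorem. So is the assertion that a given rational polynomial is a $\mu_\theta$-certificate bounded below by $-N$, since this involves only $N+2$ digits of $\theta$. The characterization therefore says that for every digit sequence there is a finite object passing a decidable test, which is the $\Pi^1_1$ normal form.

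## VII. Conclusion

For hybrid inclusions satisfying the basic conditions, with closed sets $P\subset C\cup D$ and $Q$, the strong until formula is equivalent to a tangent-cone condition together with polynomial barrier inequalities indexed by margins. Under uniqueness of solutions, one sequence of polynomials suffices and recovers the weighted time spent before reaching the target. The lower bounds show why an exact criterion needs such families. Degree bounds for the polynomials and the treatment of nested formulas remain to be studied.

## Appendix: Auxiliary Results

The following is a form of the sequential compactness results in [17, Chapter 6].

**Lemma A.1.** Suppose that Assumptions 2.1 and 2.2 hold. Let $\delta_i\ge0$ tend to zero, and let $\phi_i$ be solutions to $\mathcal H_{\delta_i}$ with compact domains and uniformly bounded graphs. Along a subsequence, the graphs converge in the Hausdorff metric to the graph of a solution $\psi$ to $\mathcal H$ with compact domain. The number of jumps is eventually that of $\psi$. The endpoints of the flow intervals, the initial and terminal points, and the durations converge to those of $\psi$.

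*Proof.* Pass to a subsequence with a constant number of jumps and convergent endpoints of the flow intervals. Extend each $\phi_i(\cdot,j)$ constantly beyond its interval. These functions are uniformly bounded and, by local boundedness of $F$, uniformly Lipschitz. The Arzelà–Ascoli theorem gives uniform convergence along a subsequence. This defines $\psi$ and proves the convergence assertions.

Closedness of $C$, $D$, and the graph of $G$ gives the initial condition, the flow constraint, and the jump conditions for $\psi$. Let $t$ be an interior flow time at which $\psi(\cdot,j)$ is differentiable, and let $\epsilon>0$. By upper semicontinuity of $F$, there is a neighborhood of $t$ on which, for large $i$, the derivative of $\phi_i(\cdot,j)$ lies almost everywhere in $F(\psi(t,j))+\epsilon\mathbb B$. This set is closed and convex. It therefore contains the difference quotients of $\phi_i(\cdot,j)$ on that neighborhood, those of $\psi(\cdot,j)$, and $\dot\psi(t,j)$. Letting $\epsilon\to0$ gives $\dot\psi(t,j)\in F(\psi(t,j))$. ∎
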